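# A Short Convergence Proof for Stochastic Approximation with a Globally Lipschitz, Globally Exponentially Stable Mean Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic approximation for a globally Lipschitz vector field with a globally exponentially stable equilibrium. The noise is conditionally unbiased, and its conditional variance grows at most quadratically with the iterate. Under an additional condition on the second derivatives of the field, Vidyasagar proved that square-summable step sizes keep the iterates almost surely bounded, and that the iterates converge almost surely if the step sizes also have infinite sum. We prove both statements in about a page, without the condition on second derivatives. The only outside tools are Gronwall's inequality and the convergence of $L^2$-bounded martingales. No Lyapunov function is used, and boundedness and convergence come from the same inequality.

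## 1 Introduction

### 1.1 Problem Formulation

Let $f:\mathbb R^d\to\mathbb R^d$ be a function whose values can be observed only with error. The stochastic approximation algorithm of Robbins and Monro [12] searches for a zero $\theta^*$ of $f$ by the recursion

$$
\theta_{t+1}=\theta_t+\alpha_t\bigl(f(\theta_t)+\xi_{t+1}\bigr),\qquad t\ge 0. \tag{1}
$$

Here $\xi_{t+1}$ is the observation error, and the step sizes $\alpha_t>0$ are deterministic. There are two questions. Do the iterates stay bounded? Do they converge to $\theta^*$?

### 1.2 Background and Contribution

Many classical theorems answer the second question by assuming a positive answer to the first. Borkar and Meyn [2] answered both when $f$ has a stable scaling limit at infinity. Gladyshev [5] had done so earlier when $f$ points towards $\theta^*$, and he needed only $\sum\alpha_t^2<\infty$ for boundedness. Vidyasagar [14, 15] obtained Gladyshev's two conclusions for globally Lipschitz, globally exponentially stable fields with decaying second derivatives. His proof rests on a new converse Lyapunov theorem.

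We give a direct proof of Vidyasagar's convergence theorem. The idea is to measure all errors in units of the running maximum

$$
R_t=1+\max_{k\le t}\|\theta_k-\theta^*\|.
$$

In these units the noise is asymptotically negligible, whether or not the iterates are bounded. When $\sum\alpha_t=\infty$, exponential stability then gives $\|\theta_t-\theta^*\|/R_t\to0$. A sequence with this property must be bounded, and therefore tends to $\theta^*$.

Section 2 states the results and discusses earlier work. Section 3 contains the proofs, Section 4 gives two examples, and Section 5 concludes.

## 2 Statements of Results

### 2.1 Standard Assumptions

The norm $\|\cdot\|$ is Euclidean, and $\mathcal F_t=\sigma(\theta_0,\xi_1,\dots,\xi_t)$. For globally Lipschitz $f$, let $s(u,\theta)$ be the solution of $\dot\theta=f(\theta)$ at time $u$, started from $\theta$. Each theorem uses some of the following conditions.

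- **(F1)** $\theta^*$ is the only zero of $f$.
- **(F2)** There is $L<\infty$ with $\|f(\theta)-f(\phi)\|\le L\|\theta-\phi\|$ for all $\theta,\phi$.
- **(F3)** $\theta^*$ is a globally exponentially stable equilibrium. That is, $f(\theta^*)=0$, and for some $\mu<\infty$ and $\gamma>0$,
$$\|s(u,\theta)-\theta^*\|\le\mu e^{-\gamma u}\|\theta-\theta^*\|\qquad\text{for all }u\ge0,\ \theta\in\mathbb R^d.$$
- **(F4)** $f$ is $C^2$, and $\sup_\theta\|\nabla^2f_i(\theta)\|_S\,\|\theta-\theta^*\|<\infty$ for each component $f_i$, where $\|\cdot\|_S$ is the spectral norm.
- **(N)** There is $\sigma<\infty$ such that, almost surely and for all $t$,
$$E(\xi_{t+1}\mid\mathcal F_t)=0,\qquad E(\|\xi_{t+1}\|^2\mid\mathcal F_t)\le\sigma^2(1+\|\theta_t\|^2).$$

### 2.2 The Theorems of Borkar–Meyn, Gladyshev and Vidyasagar

These three results are recalled for comparison. None is used in our proofs.

**Theorem 1 (Borkar–Meyn [2]).** *Assume (F2), (N), $\sum\alpha_t^2<\infty$ and $\sum\alpha_t=\infty$. Assume also:*

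- **(B)** *As $r\to\infty$, $f(r\theta)/r$ converges uniformly on compact sets to a function $f_\infty(\theta)$, and $0$ is a globally exponentially stable equilibrium of $\dot\theta=f_\infty(\theta)$.*

*Then $\{\theta_t\}$ is almost surely bounded. If $\dot\theta=f(\theta)$ has a globally asymptotically stable equilibrium $\theta^*$, then $\theta_t\to\theta^*$ almost surely.*

**Theorem 2 (Gladyshev [5]).** *Assume (F1), (N), a bound $\|f(\theta)\|\le K\|\theta-\theta^*\|$, and the passivity condition*

$$\sup_{\epsilon<\|\theta-\theta^*\|<1/\epsilon}\langle\theta-\theta^*,f(\theta)\rangle<0\qquad\text{for all }0<\epsilon<1.$$

*If $\sum\alpha_t^2<\infty$, the iterates are almost surely bounded. If also $\sum\alpha_t=\infty$, they converge almost surely to $\theta^*$.*

**Theorem 3 (Vidyasagar [14, 15]).** *The two conclusions of Theorem 2 hold under (F1)–(F4) and (N).*

### 2.3 Preliminaries

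We use two textbook facts.

**Martingale convergence** [16, Chapter 12]. Let $\{D_t\}$ be adapted random vectors with $E(D_{t+1}\mid\mathcal F_t)=0$ and $\sum_tE\|D_t\|^2<\infty$. Then $\sum_tD_t$ converges almost surely.

**Gronwall's inequality** [4, Appendix 5]. Let $c,L\ge0$, and let $g:[a,b]\to[0,\infty)$ be bounded and measurable. If $g(u)\le c+L\int_a^ug(v)\,dv$ on $[a,b]$, then $g(b)\le c\,e^{L(b-a)}$.

### 2.4 Convergence of Stochastic Approximation

The main result has the conclusions of Theorem 3 and a subset of its hypotheses.

**Theorem 4.** *Assume (F2), (F3) and (N).*

1. *If $\sum_t\alpha_t^2<\infty$, then $\sup_t\|\theta_t\|<\infty$ almost surely.*
2. *If $\sum_t\alpha_t^2<\infty$ and $\sum_t\alpha_t=\infty$, then $\theta_t\to\theta^*$ almost surely.*

A few more lines give the boundedness part of Theorem 1 by the same argument.

**Theorem 5.** *Assume (F2), (B), (N) and $\sum_t\alpha_t^2<\infty$. Then $\sup_t\|\theta_t\|<\infty$ almost surely.*

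### 2.5 Discussion

**Origin of the ideas.** Tsitsiklis [13] divided the noise by a nondecreasing bound on the iterates in his analysis of maximum-norm contractions. The closest work to ours is that of Karandikar, Rao and Vidyasagar [6]. They also normalize by one plus the running maximum and then argue along a single sample path. They allow heavy-tailed noise, but require the one-step contraction

$$
\|\theta-\theta^*+cf(\theta)\|_\circ\le q\,\|\theta-\theta^*\|_\circ\qquad\text{for all }\theta, \tag{2}
$$

for some norm $\|\cdot\|_\circ$ and constants $c>0$, $0<q<1$. Monotone scaling factors also appear in extensions of the Borkar–Meyn theorem [7, 8, 11].

The summation by parts in Step 1 below is the one behind Kronecker's lemma. The Gronwall comparison in Step 2 is the basic estimate of the ODE method [1, Chapter 2]. Our contribution is to combine these into the single inequality (6), which holds before anything is known about boundedness, and to read both conclusions from it.

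**Comparison with other proofs.** Example 1 shows that (F1)–(F4) imply none of (B), passivity and (2). Theorem 3 is therefore not a special case of Theorem 1, of Theorem 2, or of the contraction result in [6]. We know of three approaches that reach its setting or can be adapted to it.

- *Converse Lyapunov theory* [14, 15]. One constructs a Lyapunov function, proves quadratic bounds and a decay estimate, and bounds its Hessian by differentiating the flow twice. A Taylor expansion then gives an almost supermartingale, and a further argument shows that its limit is zero.
- *Smoothing* [3, 9, 10]. One replaces a given Lyapunov function by its Moreau envelope, or assumes a smooth one from the outset. To start from (F3), one needs a converse theorem, then the smoothing estimates, and then the supermartingale argument.
- *Rescaling* [2, 7, 8, 11]. One cuts time into blocks, rescales the iterates on each block, and compares them with solutions of scaled and limiting ODEs. This yields boundedness. Convergence is a second theorem.

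The proof below has no Lyapunov function, no derivative of $f$ or of the flow, no auxiliary ODE, and no separate convergence argument. Condition (F4) drops out because nothing is differentiated. We claim no priority for its removal as such, since the last two approaches do not rely on second derivatives of $f$ either.

## 3 Proofs of the Theorems

### 3.1 Proof of Theorem 4

Translate so that $\theta^*=0$. This changes only the constant $\sigma$ in (N), and it gives $\|f(\theta)\|\le L\|\theta\|$. Assume $\sum\alpha_t^2<\infty$, and put

$$
R_t=1+\max_{k\le t}\|\theta_k\|,\qquad \tau_t=\sum_{k<t}\alpha_k .
$$

**Step 1: The noise is small relative to $R_t$.** The variable $R_t$ is $\mathcal F_t$-measurable, and $R_t^2\ge1+\|\theta_t\|^2$. By (N), the vectors $\alpha_t\xi_{t+1}/R_t$ are martingale differences with second moments at most $\sigma^2\alpha_t^2$. Their series therefore converges almost surely. Fix a sample path on which it converges. The rest of the proof is deterministic.

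Define

$$
\rho_k=\sum_{j\ge k}\frac{\alpha_j\xi_{j+1}}{R_j},\qquad
\varepsilon_m=2\sup_{j\ge m}\|\rho_j\|+L\sup_{j\ge m}\alpha_j ,
$$

so that $\varepsilon_m\to0$. Since $\alpha_j\xi_{j+1}=R_j(\rho_j-\rho_{j+1})$, summation by parts gives, for $k\ge m$,

$$
\sum_{j=m}^{k-1}\alpha_j\xi_{j+1}=R_m\rho_m-R_k\rho_k+\sum_{j=m+1}^{k}(R_j-R_{j-1})\rho_j .
$$

As $R_j$ is nondecreasing, the absolute values of the coefficients on the right add up to $2R_k$. Hence

$$
\Bigl\|\sum_{j=m}^{k-1}\alpha_j\xi_{j+1}\Bigr\|\le2R_k\sup_{j\ge m}\|\rho_j\|. \tag{3}
$$

**Step 2: Comparison with the ODE.** Let $x(u)=\theta_k$ for $\tau_k\le u<\tau_{k+1}$, and fix $m\le t$. For $u\in[\tau_m,\tau_t]$ and the corresponding index $k$, the recursion (1) gives

$$
x(u)-\theta_m-\int_{\tau_m}^uf(x(v))\,dv=\sum_{j=m}^{k-1}\alpha_j\xi_{j+1}-(u-\tau_k)f(\theta_k). \tag{4}
$$

The last term has norm at most $L\alpha_kR_t$. By (3), the whole right side has norm at most $\varepsilon_mR_t$. The left side vanishes if $x$ is replaced by the ODE solution $y(u)=s(u-\tau_m,\theta_m)$. Subtracting and using (F2), we get

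$$
\|x(u)-y(u)\|\le\varepsilon_mR_t+L\int_{\tau_m}^u\|x(v)-y(v)\|\,dv. \tag{5}
$$

Apply Gronwall's inequality on $[\tau_m,\tau_t]$, and bound $\|y(\tau_t)\|$ by (F3). The result is

$$
\boxed{\ \|\theta_t\|\le\mu e^{-\gamma(\tau_t-\tau_m)}\|\theta_m\|+\varepsilon_m\,e^{L(\tau_t-\tau_m)}R_t\qquad\text{for all }m\le t.\ } \tag{6}
$$

**Step 3: Choice of $m$.** Suppose first that $\sum\alpha_t=\infty$. Fix $T>0$. For large $t$, let $m=m(t)$ be the largest index with $\tau_m\le\tau_t-T$. Then $m(t)\to\infty$ and $T\le\tau_t-\tau_m<T+\alpha_m$, so $\tau_t-\tau_m\to T$. Divide (6) by $R_t$ and use $\|\theta_m\|\le R_t$ to obtain $\limsup_t\|\theta_t\|/R_t\le\mu e^{-\gamma T}$. Since $T$ is arbitrary,

$$
\|\theta_t\|/R_t\to0. \tag{7}
$$

If instead $A=\sum\alpha_t<\infty$, fix one $m$ with $\varepsilon_me^{LA}\le\frac12$. Then (6) gives $\|\theta_t\|\le\mu\|\theta_m\|+\frac12R_t$ for all $t\ge m$.

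In either case there is a finite $C$, depending on the path, such that $\|\theta_k\|\le C+\frac12R_k$ for every $k\ge0$. Taking the maximum over $k\le t$ gives $R_t\le1+C+\frac12R_t$. Thus $R_t\le2+2C$ for all $t$, which is conclusion 1. When $\sum\alpha_t=\infty$, this bound and (7) give $\theta_t\to0$, which is conclusion 2. ∎

### 3.2 Proof of Theorem 5

Define $R_t$ and $\tau_t$ by the formulas of Section 3.1, without translating. Step 1 applies unchanged. Suppose that $R_t\to\infty$ on a path where the series of Step 1 converges.

The function $f_\infty$ is $L$-Lipschitz and vanishes at $0$. The difference $h=f-f_\infty$ is bounded on bounded sets. By the uniform convergence in (B) on the unit sphere, $h(\theta)=o(\|\theta\|)$ as $\|\theta\|\to\infty$. Since $\|\theta_j\|\le R_j\to\infty$, it follows that

$$b_m:=\sup_{j\ge m}\|h(\theta_j)\|/R_j\to0.$$

Repeat Step 2 with $f_\infty$ and its flow. The right side of (4) gains the term $\sum_{j=m}^{k-1}\alpha_jh(\theta_j)$, whose norm is at most $(\tau_t-\tau_m)b_mR_t$. So (6) holds with $\varepsilon_m+(\tau_t-\tau_m)b_m$ in place of $\varepsilon_m$.

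In each case of Step 3, $\tau_t-\tau_m$ stays bounded, so this new quantity still tends to $0$ as $m\to\infty$. Step 3 therefore shows that $R_t$ is bounded, a contradiction. ∎

## 4 Examples

**Example 1.** The following field satisfies (F1)–(F4), but fails (B), passivity and (2). Identify $\mathbb R^2$ with $\mathbb C$, and let

$$
f(z)=(-1+20i)z+2e^{i\psi(z)}\bar z,\qquad\psi(z)=\ln(1+|z|^2).
$$

It is smooth, its first derivatives are bounded, and its second derivatives are $O(1/(1+|z|))$. So (F2) and (F4) hold with $\theta^*=0$.

Along a nonzero trajectory, write $z=re^{i\varphi}$ and $\chi=2\varphi-\psi$. Then

$$
\dot r/r=-1+2\cos\chi,\qquad\dot\varphi=20-2\sin\chi,\qquad|\dot\psi|\le2|\dot r/r|\le6 .
$$

Hence $|\dot\chi-40|\le10$, and

$$
\frac{d}{du}\Bigl(\ln r-\frac{\sin\chi}{20}\Bigr)=-1+\frac{(40-\dot\chi)\cos\chi}{20}\le-\frac12 .
$$

This gives (F3) with $\mu=e^{1/10}$ and $\gamma=1/2$, and (F1) follows.

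Condition (B) fails because $f(r)/r$ has no limit as $r\to\infty$. Next, every ray from the origin contains a point $z\ne0$ with $\chi\in2\pi\mathbb Z$. At such a point $f(z)=(1+20i)z$, so passivity fails. If (2) held, these points and the homogeneity of the norm would give $\|\lambda z\|_\circ\le q\|z\|_\circ$ for all $z$, where $\lambda=1+c(1+20i)$. Iterating would give $\lambda^n\to0$, which is impossible because $|\lambda|>1$.

**Example 2.** Let $d=1$ and $f(\theta)=-2\theta+\sin\theta$. Then (F2) holds, and $\theta f(\theta)\le-\theta^2$ gives (F3). However, $|\theta f''(\theta)|=|\theta\sin\theta|$ is unbounded, so (F4) fails. The hypotheses of Theorem 4 are thus strictly weaker than those of Theorem 3.

## 5 Conclusions and Future Work

For a globally Lipschitz, globally exponentially stable field with noise satisfying (N), both conclusions of Vidyasagar's theorem follow from inequality (6). His converse Lyapunov theorem, which has its own interest, is bypassed and is not reproved here.

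Square summability and (N) were used only to ensure that $\alpha_t\to0$ and that $\sum_t\alpha_t\xi_{t+1}/R_t$ converges. The proof therefore applies on any sample path with these two properties, even when the positive step sizes are random. We have not examined whether equally short arguments exist for Markovian noise or for algorithms with two time scales.
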